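# Separable Convex Decoders for Secure Data Reconstruction: The Price of a Finite Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much resilience is lost when a manipulated trajectory of an unknown linear system is reconstructed by convex optimization instead of exhaustive search. The data are noise-free, the offline record is attack-free and persistently exciting, and the window length $L$ is at least the lag. If every nonzero trajectory on the window is active on at least $d$ channels, exhaustive search corrects $\lfloor (d-1)/2\rfloor$ attacked channels. For controllable systems with $m\ge1$ inputs and order $n\ge1$, we show that a group LASSO with weights computed from the Hankel matrix corrects $\lfloor d/(2\gamma)\rfloor$ channels. Here $\gamma=m+n-L+1$ if $L\le n$, and $\gamma=m+1/\lfloor L/n\rfloor$ if $L\ge n$. For all $m,n,L,d$, we construct such a system on which no sum of convex per-channel losses corrects more than $\lceil d/(2\gamma)\rceil$ channels. Thus $\gamma$ is the exact worst-case loss factor for these decoders. For attacks on entries and per-entry losses, the factor lies between $\max\{m,n\}$ and $m+n$ when $L$ is fixed and $d\to\infty$.

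## I. Introduction

Cyber-physical systems act on data that travel over networks, and an adversary who alters these data can steer the plant. Redundant channels make it possible to undo the alteration, provided that the decoder is cheap enough to run online.

Most known results concern state estimation with a given model. There, $k$ false sensors can be corrected exactly when the system stays observable without any $2k$ of them [2], and [3] extends this criterion to attacked actuators. Decoding is NP-hard in general [4], which has led to estimators that minimize a sum of convex losses, one per sensor. The works [2], [5] give conditions under which a given estimator of this kind succeeds. In sparse recovery, [6] develops verifiable conditions and uses them to choose weights. These results do not say how much redundancy ensures that a good convex estimator exists. The closest result of that type is [7], which treats sensor attacks on systems with a non-derogatory state matrix.

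Yan, Markovsky and Lygeros [1] dispense with the model. They represent the system by a Hankel matrix of depth $L$, allow attacks on inputs as well as outputs, and require only that $L$ be at least the lag. Let $d$ be the least number of channels whose removal lowers the rank of this matrix. Their exhaustive search corrects $k$ channels if $d\ge2k+1$. They also propose an $\ell_1$ program and a group LASSO. The guarantees for the former depend on the unknown attacked set, and none is given for the latter.

We ask how far these two programs can be improved by choosing the best convex loss for each channel. Our contributions are three-fold.

1) For controllable systems with $m\ge1$ inputs and order $n\ge1$, define

$$
\gamma\triangleq\begin{cases}m+n-L+1,&L\le n,\\ m+1/\lfloor L/n\rfloor,&L\ge n.\end{cases}\tag{1}
$$

In the noise-free setting of [1], a weighted group LASSO corrects $k$ channels whenever $d\ge2\gamma k$. Its weights solve a linear matrix inequality (LMI) in the offline data.

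2) For every $m,n,L$, we construct systems showing that no choice of convex per-channel losses improves the factor $\gamma$. Hence each sample by which the window falls short of the order costs as much as an extra input, even though the window identifies the state. For controllable single-input systems, the loss disappears once $L\ge(k+1)n$.

3) For entry attacks and per-entry losses, the corresponding factor is between $\max\{m,n\}$ and $m+n$ at every fixed $L$, as $d\to\infty$.

The main step is a rank inequality for subspaces of finite-length trajectories (Lemmas 6 and 7). Its proof combines minimal polynomial bases [13] with an elementary exactness statement for the Buchsbaum–Rim complex [11]. Bounding degrees through determinantal complexes is an idea from [12]. The passage from rank inequalities to balanced weights follows the ideas of radial isotropy and Brascamp–Lieb scaling [8], [9], used for outliers in [10].

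Section II collects preliminaries, and Section III introduces the decoders. Sections IV and V treat channel and entry attacks. Section VI gives an example, and Section VII concludes.

## II. Preliminaries

Write $[q]\triangleq\{1,\dots,q\}$ and $x_+\triangleq\max\{x,0\}$, and let $(\sigma w)(t)=w(t+1)$. Consider a linear time-invariant system $\mathscr B\subseteq(\mathbb R^q)^{\mathbb N}$ with $m\ge1$ inputs, order $n\ge1$ and lag $\ell$. Its restriction $\mathscr B|_L$ to the times $[L]$ has dimension $mL+n$ if and only if $L\ge\ell$.

Throughout, $L\ge\ell$, and an exact offline trajectory $w_{\rm d}$ is available whose depth-$L$ Hankel matrix satisfies

$$
\operatorname{rank}\mathscr H_L(w_{\rm d})=mL+n.\tag{2}
$$

Then $\mathscr B|_L$ is the image of this matrix [14, Corollary 21]. Let $H$ consist of $mL+n$ independent columns of it.

For a real polynomial matrix $P(z)$, let $P(\infty)$ collect the leading coefficient vectors of its columns. The matrix is a *minimal basis* if $P(\lambda)$ has full column rank for all $\lambda\in\mathbb C\cup\{\infty\}$.

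**Lemma 1** (Forney [13]). *The left kernel over $\mathbb R(z)$ of a minimal basis $P$ has a basis of polynomial rows $r_j$, of degrees $\mu_j$, with two properties.*

1. *The sum of the $\mu_j$ equals the sum of the column degrees of $P$.*
2. *For every $L$, the polynomial rows of degree less than $L$ in the left kernel are exactly the sums $\sum_jp_jr_j$ with polynomials $p_j$ of degree less than $L-\mu_j$.*

A system is controllable if and only if it has an image representation $w=M(\sigma)v$. One may take $M$ to be a $q\times m$ minimal basis, whose column degrees $n_1,\dots,n_m$ then sum to $n$ [13], [15]. The restriction $w|_L$ depends only on the samples $v_j(1),\dots,v_j(L+n_j)$, which range over

$$
X\triangleq\mathbb R^{L+n_1}\times\dots\times\mathbb R^{L+n_m}.
$$

By counting dimensions, $M(\sigma):X\to\mathscr B|_L$ is a bijection. Row $M_i$ of $M$ gives channel $i$ through $M_i(\sigma):X\to\mathbb R^L$.

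Conversely, let $M$ have $m$ columns with degree sum $n$, and suppose that $M(\sigma)$ is injective on $X$. Sliding the window gives injectivity for all longer windows. The system $w=M(\sigma)v$ therefore has $m$ inputs, order $n$ and lag at most $L$. We use this observation in our constructions.

## III. Separable Convex Decoders

### A. Attack models

We split $w\in\mathbb R^{qL}$ into blocks $w_1,\dots,w_b$, and $H$ into the matching row blocks $H_i$. In the channel-attacked scenario, $b=q$ and a block holds the $L$ samples of one channel. In the entry-attacked scenario, $b=qL$ and a block is one entry. The received signal is $w=\bar w+e$, where $\bar w\in\mathscr B|_L$ and $e$ has at most $k$ nonzero blocks. We take $k\ge1$.

**Definition 1** (Distance). The *distance* $d$ is the least number of nonzero blocks in a nonzero element of $\mathscr B|_L$.

Equivalently, $d$ is the least number of row blocks whose removal lowers the rank of $H$. It is a finite-window version of the security index of [16]. Conditions 1 and 2 of [1], as used in its proofs, read $d\ge2k+1$.

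**Definition 2** (Separable convex decoder). Given real-valued convex functions $f_1,\dots,f_b$, which may depend on the system and on $k$, the decoder solves

$$
\min_{\tilde w\in\mathscr B|_L}\ \sum_{i=1}^b f_i(w_i-\tilde w_i).\tag{3}
$$

It *corrects $k$ blocks* if $\bar w$ is the unique minimizer for every $\bar w$ and every $e$ with at most $k$ nonzero blocks.

With channels as blocks, this class contains the $\ell_1$ program and the group LASSO of [1]. No value of $d$ alone guarantees the success of those two programs. Multiplying a nonzero channel by a large constant preserves $d$, but makes both fail for $k=1$.

### B. A weighted group LASSO

Consider the following LMI in symmetric matrices $W_1,\dots,W_b$:

$$
W_i\succeq0,\qquad \sum_{j=1}^bH_j^\top W_jH_j\succ2k\,H_i^\top W_iH_i,\qquad i\in[b].\tag{4}
$$

It requires every block to carry less than a fraction $1/(2k)$ of the weighted energy of every nonzero trajectory. Its size is polynomial in $q$ and $L$.

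**Algorithm 1.** Offline, solve (4). Online, solve (3) with $f_i(x)=\|W_i^{1/2}x\|_2$.

For a subspace $V\subseteq\mathscr B|_L$, define

$$
\Lambda(V)\triangleq\sum_{i=1}^b\dim\{w_i\mid w\in V\}.
$$

Note that $\Lambda(V)\ge d$ whenever $V\ne0$.

**Lemma 2.** *If $\Lambda(V)>2k\dim V$ for all nonzero $V\subseteq\mathscr B|_L$, then (4) is feasible. With any solution of (4), Algorithm 1 corrects $k$ blocks.*

*Proof.* Suppose that (4) is infeasible. As the $W_i\succeq0$ vary, the tuples

$$
\Big(\sum_jH_j^\top W_jH_j-2kH_i^\top W_iH_i\Big)_{i\in[b]}
$$

form a convex cone that misses the open cone of positive definite tuples. Separation gives $Z_i\succeq0$, not all zero, whose trace pairing with every such tuple is nonpositive. With $Z=\sum_iZ_i$, this means

$$
H_iZH_i^\top\preceq2k\,H_iZ_iH_i^\top,\qquad i\in[b].
$$

Write $Z=FF^\top$, where $F$ has $r\ge1$ independent columns. Then $Z_i=FY_iF^\top$ with $Y_i\succeq0$ and $\sum_iY_i=I_r$. The last display gives $x^\top x\le2k\,x^\top Y_ix$ on the image of $(H_iF)^\top$. Hence $\operatorname{rank}H_iF\le2k\operatorname{tr}Y_i$. Summing over $i$ shows that $V=\operatorname{image}HF$ has $\Lambda(V)\le2kr=2k\dim V$, a contradiction.

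Now let (4) hold, take $0\ne v\in\mathscr B|_L$, and put $a_i=\|W_i^{1/2}v_i\|_2$. Since $\sum_ia_i^2>2k\max_ia_i^2$, we have $\sum_ia_i>2k\max_ia_i$. If $\mathcal C$ is the attacked set, the cost at $\bar w+v$ exceeds the cost at $\bar w$ by at least $\sum_{i\notin\mathcal C}a_i-\sum_{i\in\mathcal C}a_i>0$. ∎

### C. An obstruction for all losses

The next lemma is an exact-recovery counterpart of the necessary condition in [5].

**Lemma 3.** *If (3) corrects $k$ blocks, there are seminorms $N_i$ such that $N(v)=\sum_iN_i(v_i)$ is a norm on $\mathscr B|_L$ and*

$$
\sum_{i\in S}N_i(v_i)\le\tfrac12N(v)\qquad\text{for all }v\in\mathscr B|_L,\ |S|\le k.\tag{5}
$$

*Proof.* Directional derivatives of convex functions are sublinear, so $N_i(x)=f_i'(0;x)+f_i'(0;-x)$ is a seminorm. Fix $v\ne0$ and let $\phi_i(s)=f_i(sv_i)$. Its right and left derivatives $\phi_i^\pm$ at zero satisfy $\phi_i^+-\phi_i^-=N_i(v_i)$.

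Consider the attack $e_i=s_0v_i$ for $i\in S$. Correct decoding implies that

$$
s\mapsto\sum_{i\in S}\phi_i(s_0+s)+\sum_{i\notin S}\phi_i(s)\tag{6}
$$

has its unique minimum at $s=0$. Taking $s_0=-1$ and $s_0=1$, and using the monotonicity of derivatives, we obtain

$$
\sum_{i\in S}\phi_i^-+\sum_{i\notin S}\phi_i^+\ \ge\ 0\ \ge\ \sum_{i\in S}\phi_i^++\sum_{i\notin S}\phi_i^-.
$$

Subtraction yields (5).

Suppose that $N(v)=0$. Then every $\phi_i$ is differentiable at zero, and $S=\emptyset$ gives $\sum_i\phi_i'(0)=0$. Taking $S=\{i\}$ in (6) shows that $\phi_i'(0)$ is a subgradient of $\phi_i$ at every $s_0$. So all $\phi_i$ are affine and their sum is constant, contradicting uniqueness. ∎

**Lemma 4.** *Let $\mathscr B^\varepsilon$, $\varepsilon>0$, be systems with the same block structure. Let $G^\varepsilon:Y\to\mathscr B^\varepsilon|_L$ be injective linear maps on a fixed space $Y\ne0$. Suppose that:*

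1. *$G^\varepsilon\to G^0$ as $\varepsilon\to0$, and each block $G_i^\varepsilon$ has the same rank as $G_i^0$ for small $\varepsilon$;*
2. *$Y$ has a basis $\eta_1,\dots,\eta_r$ such that each $G^0\eta_a$ has at most $2k+1$ nonzero blocks.*

*Then, for all small $\varepsilon>0$, no separable convex decoder corrects $k+1$ blocks for $\mathscr B^\varepsilon$.*

*Proof.* Give $Y$ the $\ell_1$ norm of the coordinates in this basis, and fix $0<\delta<1/(b(2k+2))$. By the first assumption, the null spaces of the blocks converge. So for small $\varepsilon$, the vector $\eta_a$ is within $\delta$ of $\operatorname{Null}G_i^\varepsilon$ whenever $G_i^0\eta_a=0$.

Suppose that a decoder corrects $k+1$ blocks, and take $N_i$ from Lemma 3. Rescale so that $\max_jN(G^\varepsilon\eta_j)=1$, attained at $j=a$. Then $N(G^\varepsilon\eta)\le\|\eta\|$ for all $\eta\in Y$. If $G_i^0\eta_a=0$, subtracting a nearest null vector of $G_i^\varepsilon$ gives $N_i(G_i^\varepsilon\eta_a)\le\delta$.

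The remaining blocks, at most $2k+1$ in number, thus contribute at least $1-b\delta$ to $N(G^\varepsilon\eta_a)$. Some set of at most $k+1$ of them contributes at least

$$
\frac{k+1}{2k+1}(1-b\delta)>\frac12 .
$$

This contradicts Lemma 3. ∎

## IV. Channel-Attacked Scenario

In this section the blocks are channels. By Lemma 2, we need to compare $\Lambda(V)$ with $\dim V$. The distance constrains only single trajectories, while $V$ need not be shift-invariant and may have any dimension up to $mL+n$.

### A. A rank inequality

In this subsection, $m,n,d$ are general integers, because the results will also be applied to an auxiliary system.

Let $\mathbb F$ be a field, and let $R_j$ be the space of homogeneous polynomials of degree $j$ in $d$ variables over $\mathbb F$. Take $s_1,\dots,s_q\in\mathbb F^m$ and $h_1,\dots,h_q\in R_1$, and define

$$
\Phi:R_m^q\to R_{m+1}\otimes\mathbb F^m,\qquad\Phi(a)=\sum_ia_ih_is_i .
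$$

For $J\subseteq[q]$ with $|J|=m+1$, let $a^J$ vanish outside $J$, and put

$$
a_i^J=\pm\det(s_j)_{j\in J\setminus\{i\}}\prod_{j\in J\setminus\{i\}}h_j,\qquad i\in J,\tag{7}
$$

with signs alternating along $J$. Cramer's rule gives $\Phi(a^J)=0$.

**Lemma 5.** *Let $m,d\ge0$. Suppose that every nonzero linear functional on $\mathbb F^m$ is nonzero on at least $d$ of the $s_i$, and that any $d$ or fewer of the $h_i$ are linearly independent. Then $\Phi$ is onto, and the $a^J$ span its kernel.*

*Proof.* We use induction on $m+d$. If $m=0$, the target is zero and the $a^J$ are the unit vectors. If $d=0$ and $m\ge1$, both spaces are zero.

Otherwise, relabel so that $s_q\ne0$. The hypotheses hold for two smaller configurations on the indices $i<q$:

- *Deletion:* keep the $s_i$ and reduce all polynomials modulo $h_q$. The parameters are $(m,d-1)$.
- *Contraction:* keep the $h_i$ and reduce all vectors modulo $s_q$. The parameters are $(m-1,d)$.

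Take $f\in R_{m+1}\otimes\mathbb F^m$. By deletion, after subtracting an element of the image we may assume $f=h_qf'$. By contraction, $f'=\sum_{i<q}g_ih_is_i+g_qs_q$ with $g_i\in R_{m-1}$ for $i<q$ and $g_q\in R_m$. Thus $f=\Phi(h_qg_1,\dots,h_qg_{q-1},g_q)$.

Next, let $\Phi(a)=0$. By deletion, we can subtract a combination of the $a^J$ with $q\notin J$ to obtain $a_i=h_qg_i$ for all $i<q$. Dividing $\Phi(a)=0$ by $h_q$ gives

$$
\sum_{i<q}g_ih_is_i+a_qs_q=0 .
$$

So $(g_i)_{i<q}$ is in the kernel of the contraction. It is therefore a combination of the vectors (7) of that configuration, indexed by $m$-element sets $J'\subseteq[q-1]$. After multiplication by $h_q$, each of these agrees with the first $q-1$ components of $a^{J'\cup\{q\}}$, up to a nonzero scalar. A further subtraction thus makes $a_i=0$ for all $i<q$. Then $a_qh_qs_q=0$ forces $a_q=0$. ∎

**Definition 3.** For $d\ge1$, a real $q\times m$ polynomial matrix $M$ is *$d$-spread* if $M(\lambda)\xi$ has at least $d$ nonzero entries for all $\lambda\in\mathbb C\cup\{\infty\}$ and all nonzero $\xi\in\mathbb C^m$.

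For $V\subseteq X$, we write $\Lambda(V)=\sum_i\dim M_i(\sigma)V$, in agreement with Section III.

**Lemma 6.** *Let $M$ be $d$-spread, with $m$ columns whose degrees sum to $n\ge1$. Every subspace $V\subseteq X$ satisfies*

$$
\dim V\le\frac{m+1}{d+m}\,\Lambda(V)+(n-L)_+ .\tag{8}
$$

*Proof.* In the variables $y_1,\dots,y_d$, choose $h_i=\sum_{j=1}^d i^{\,j-1}y_j$. Any $d$ of these forms are independent. Let $\rho_j=\dim R_j=\binom{d+j-1}{j}$, so that $\rho_m/\rho_{m+1}=(m+1)/(d+m)$.

Let $P(z)$ be the matrix of $a\mapsto\sum_ia_ih_iM_i(z)$ in the monomial bases, acting on row vectors. It has size $q\rho_m\times m\rho_{m+1}$. For each $j$, it has $\rho_{m+1}$ columns of degree at most $n_j$, and their coefficients of $z^{n_j}$ are obtained by replacing $M(z)$ with $M(\infty)$.

Apply Lemma 5 over $\mathbb C$ with $s_i=M_i(\lambda)$, for every $\lambda$ including $\infty$. Surjectivity shows that $P$ is a minimal basis with degree sum $n\rho_{m+1}$.

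Any $q-d+1$ rows of $M(0)$ have rank $m$, so the same holds for $M(z)$ over $\mathbb R(z)$. Lemma 5 therefore also applies over $\mathbb R(z)$. It shows that the vectors (7) span the left kernel of $P$. They have degree at most $n$ in $z$, as do all $m\times m$ minors of $M$. By Lemma 1, the $q\rho_m-m\rho_{m+1}$ degrees $\mu_j$ satisfy

$$
\mu_j\le n,\qquad\sum_j\mu_j=n\rho_{m+1}.\tag{9}
$$

Identify $X^*$ with the polynomial rows $f$ satisfying $\deg f_j<L+n_j$, through the functional $v\mapsto(f(\sigma)v)(1)$. On rows $a(z)$ of degree less than $L$, the map $\Psi:a\mapsto aP$ takes values in $X^*\otimes R_{m+1}$. By Lemma 1, its kernel has dimension $\sum_j(L-\mu_j)_+$. Its image therefore has codimension

$$
\begin{aligned}
(mL+n)\rho_{m+1}-qL\rho_m+\sum_j(L-\mu_j)_+&=\sum_j(\mu_j-L)_+\\
&\le(n-L)_+\,\rho_{m+1}.
\end{aligned}
$$

Here we used (9) and the inequality $(\mu-L)_+\le\mu(n-L)_+/n$ for $0\le\mu\le n$.

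Compose $\Psi$ with the restriction map onto $V^*\otimes R_{m+1}$. This does not increase the codimension of the image. The functionals $z^tM_i$, $0\le t<L$, span a subspace of $V^*$ of dimension $\dim M_i(\sigma)V$. Hence the component $a_i$ contributes at most $\rho_m\dim M_i(\sigma)V$ to the rank of the composition. It follows that

$$
\rho_{m+1}\dim V\le\rho_m\Lambda(V)+(n-L)_+\,\rho_{m+1},
$$

which is (8). ∎

For longer windows, we apply (8) to a mixture of several copies of the system.

**Lemma 7.** *Under the assumptions of Lemma 6, let $c\ge1$ be an integer with $cn\le L$ and $cm\le d$. Then*

$$
\dim V\le\frac{m+1/c}{d+1}\,\Lambda(V).\tag{10}
$$

*Proof.* Let $\mathbb K$ be the field generated by the coefficients of $M$. Choose $\beta_1,\dots,\beta_q\in\mathbb R^c$ whose $qc$ entries are algebraically independent over $\mathbb K$. Define $M'$ by the rows

$$
M_i'=[\,\beta_{i1}M_i\ \cdots\ \beta_{ic}M_i\,].
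$$

It has $cm$ columns and degree sum $cn$. We claim that it is $(d-cm+1)$-spread. Arrange a nonzero vector of $\mathbb C^{cm}$ as an $m\times c$ matrix $\Xi$. The entries to be counted are then $M_i(\lambda)\Xi\beta_i$.

If $\Xi=\xi\zeta^\top$ has rank one, at least $d$ of the factors $M_i(\lambda)\xi$ are nonzero, and at most $c-1$ of the factors $\zeta^\top\beta_i$ vanish. The claim holds in this case.

If $\operatorname{rank}\Xi\ge2$, at least $d+1$ rows $M_i(\lambda)\Xi$ are nonzero. Indeed, fix one nonzero row $i$. The column space of $\Xi$ contains a nonzero $\xi$ with $M_i(\lambda)\xi=0$, and $M(\lambda)\xi$ has at least $d$ nonzero entries elsewhere.

At most $cm$ of these nonzero rows can annihilate their $\beta_i$. To see this, scale $\Xi$ so that one entry equals $1$. Adjoining the entries of $\Xi$, and $\lambda$ if it is finite, gives a field of transcendence degree at most $cm$ over $\mathbb K$. If $cm+1$ nonzero rows annihilated their $\beta_i$, the $\beta_{ij}$ would satisfy $cm+1$ independent linear equations over that field. Their transcendence degree over $\mathbb K$ would be at most $cm+qc-(cm+1)<qc$, a contradiction. This proves the claim.

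Finally, $M_i'(\sigma)$ maps the Cartesian power $V^c$ into $M_i(\sigma)V$. Applying Lemma 6 to $M'$ and $V^c$ gives $c\dim V\le\frac{cm+1}{d+1}\Lambda(V)$. ∎

### B. Performance analysis

From now on, $m,n,d$ again belong to the system $\mathscr B$.

**Condition 1.** The distance satisfies $d\ge2\gamma k$, with $\gamma$ as in (1).

**Theorem 1.** *Suppose that $\mathscr B$ is controllable, $L\ge\ell$, and both (2) and Condition 1 hold. Then (4) is feasible, and Algorithm 1 corrects $k$ attacked channels.*

*Proof.* Let $M$ be a minimal basis representing $\mathscr B$. We first check that it is $d$-spread. Take $\xi\ne0$. For finite $\lambda$, the signal $v(t)=\lambda^{t-1}\xi$, with $0^0=1$, produces $w(t)=\lambda^{t-1}M(\lambda)\xi$. For $\lambda=\infty$, let $v_j$ equal $\xi_j$ at time $L+n_j$ and vanish elsewhere. Then $w(L)=M(\infty)\xi$, and all earlier samples vanish. In both cases, the real or imaginary part of $w|_L$ is a nonzero element of $\mathscr B|_L$. Hence $M(\lambda)\xi$ has at least $d$ nonzero entries.

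Let $V\ne0$. If $L\le n$, then (8) and $\Lambda(V)\ge d$ give

$$
\dim V<\frac{m+1}{d}\Lambda(V)+\frac{n-L}{d}\Lambda(V)=\frac\gamma d\Lambda(V)\le\frac{\Lambda(V)}{2k}.
$$

If $L>n$, take $c=\min\{\lfloor L/n\rfloor,2k\}$. Since $d$ is an integer and $\gamma>m$, Condition 1 gives $d\ge2mk+1>cm$. Moreover,

$$
2k(m+1/c)=\max\{2\gamma k,\ 2mk+1\}<d+1 .
$$

So (10) also gives $\Lambda(V)>2k\dim V$. In both cases Lemma 2 applies. ∎

The matrix $M$ is used only in the analysis. Algorithm 1 needs only the data and $k$.

### C. Tightness

We now show that other losses cannot improve the factor $\gamma$.

**Theorem 2.** *For all $m,n,L,k\ge1$, there is a controllable system with $m$ inputs, order $n$, lag at most $L$ and distance $d\ge\lfloor2\gamma k\rfloor$ for which no separable convex decoder corrects $k+1$ channels. More precisely, one can achieve*

$$
d\ge\begin{cases}2\gamma k+1,&L\le n,\\ 2mk+\lfloor(2k+1)/c\rfloor,&L>n,\quad c=\lfloor L/n\rfloor.\end{cases}\tag{11}
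$$

*Proof. Case $L\le n$.* Take $q=\gamma(2k+1)$ channels, divided into $\gamma$ groups of size $2k+1$. Assign to channel $i$ in group $a\in[\gamma]$ the node $\theta_i=a+\varepsilon i$. For small $\varepsilon>0$, the nodes are positive and distinct. Define an image representation with column degrees $n,0,\dots,0$ by

$$
w_i(t)=p_t(\theta_i),\qquad p_t(\theta)=\sum_{j=0}^nv_1(t+n-j)\theta^j+\sum_{j=2}^mv_j(t)\theta^{n+j-1}.\tag{12}
$$

The elements of $X$ correspond bijectively to the sequences $p_1,\dots,p_L$ of polynomials of degree less than $n+m$ such that

$$
p_{t+1}-\theta p_t\in\operatorname{span}\{1,\theta^{n+1},\dots,\theta^{n+m}\},\qquad t<L.\tag{13}
$$

Suppose that $\gamma$ channels vanish on the window. By Descartes' rule of signs, a nonzero polynomial in the span in (13) has at most $m$ positive roots. Since $\gamma\ge m+1$, we get $p_t=\theta^{t-1}p_1$ for all $t\le L$. Hence $\deg p_1\le n+m-L=\gamma-1$. As $p_1$ has $\gamma$ roots, all $p_t$ vanish.

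Thus (12) is injective on $X$, so the system has the required number of inputs, order and lag. The same argument gives $d\ge q-\gamma+1=2\gamma k+1$.

Let $Y$ be the space of polynomials $\alpha$ of degree less than $\gamma$. By (13), the formula

$$
(G^\varepsilon\alpha)_i(t)=\theta_i^{\,t-1}\alpha(\theta_i)
$$

defines an injective map into $\mathscr B|_L$. Every block has rank one, also at $\varepsilon=0$. Under $G^0$, each Lagrange polynomial for the nodes $1,\dots,\gamma$ is active on a single group. Lemma 4 now applies.

*Case $L>n$.* Put $\tau=\lfloor(2k+1)/c\rfloor$ and $q=m(2k+1)+\tau$. Consider

$$
w_i(t)=g_i^\varepsilon\,[\,v_1(t+n),\,v_1(t),\,v_2(t),\dots,v_m(t)\,]^\top,
$$

where the rows $g_i^0\in\mathbb R^{1\times(m+1)}$ are chosen as follows.

- For each $j=2,\dots,m$, exactly $2k+1$ channels read $v_j(t)$.
- The other $2k+1+\tau$ channels read $v_1(t+n)-av_1(t)$ with $a\in[c+1]$. Each value of $a$ is used at least $\tau$ times, which is possible because $c\tau\le2k+1$.

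Choose $g_i^\varepsilon\to g_i^0$ such that any $m+1$ rows are independent for $\varepsilon>0$. If $m+1$ channels vanish on the window, then $v_1(t+n)=0$ and $v(t)=0$ for all $t\in[L]$. Since $L\ge n$, this means $v=0$ in $X$. So the system has the required parameters, and $d\ge q-m=2mk+\tau$.

Let $Y\subseteq X$ consist of the signals supported on multiples of $n$, and let $G^\varepsilon$ map them to their trajectories. These trajectories are supported on the $c$ times $n,\dots,cn$. Each $G_i^0$ has rank $c$, and hence so does $G_i^\varepsilon$ for small $\varepsilon$.

A basis of $Y$ consists of the unit impulses in $v_2,\dots,v_m$ at these times, together with the $c+1$ signals

$$
v_1(sn)=a^s\ \ (s\in[c+1]),\qquad v_2=\dots=v_m=0,\qquad a\in[c+1].
$$

Under $G^0$, each impulse is active on $2k+1$ channels. Each signal of the second kind is annihilated by at least $\tau$ of the $2k+1+\tau$ channels that read $v_1$, and by all other channels. Lemma 4 completes the proof. ∎

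Let $K(d)$ be the largest number of channels that separable convex decoders can correct on every controllable system with $m$ inputs, order $n$, lag at most $L$ and distance at least $d$. The number $q$ of channels is unrestricted. Theorem 1, and Theorem 2 with $k=\lceil d/(2\gamma)\rceil$, give

$$
\Big\lfloor\frac d{2\gamma}\Big\rfloor\le K(d)\le\Big\lceil\frac d{2\gamma}\Big\rceil.\tag{14}
$$

For a single input, a window of order $kn$ makes convex decoding as strong as exhaustive search.

**Corollary 1.** *Consider controllable systems with $m=1$, lag at most $L$ and $d\ge2k+1$, with data satisfying (2). If $L\ge(k+1)n$, Algorithm 1 corrects $k$ channels on all of them. If $k\ge2$ and $L<2kn/3$, there is one on which no separable convex decoder does.*

*Proof.* For the first claim, (10) with $c=k+1$ gives

$$
\Lambda(V)\ge\frac{2(k+1)^2}{k+2}\dim V>2k\dim V
$$

for $V\neq0$. For the second, apply Theorem 2 with $k-1$ in place of $k$. If $L\le n$, then $\gamma\ge2$ and $d\ge4k-3\ge2k+1$. If $L>n$, then $3\lfloor L/n\rfloor\le2k-1$, and (11) again gives $d\ge2k+1$. ∎

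**Remark 1.** Controllability cannot be dropped from Theorem 1. In (12), let $n$ coefficients of $p_t$ instead be constant in time and the other $m$ be free, and use $m+n$ groups of nodes. Then $d\ge2(m+n)k+1$ for every $L$. Lemma 4, applied to the constant trajectories, still excludes the correction of $k+1$ channels.

## V. Entry-Attacked Scenario

Now the blocks are entries. Thus $d$ counts entries, (3) has one loss per entry, and Algorithm 1 is a weighted $\ell_1$ program. In contrast to (1), the order remains in the loss factor at every fixed window length.

**Theorem 3.** *Consider the entry-attacked scenario.*

1. *If $L\ge\ell$, (2) holds and $d>2(m+n)k$, then Algorithm 1 corrects $k$ entries.*
2. *For all $m,n,L\ge1$ and $k\ge L$, there is a controllable system with $m$ inputs, order $n$, lag one and $d\ge2\max\{m,n\}(k+1-L)$ for which no separable convex decoder corrects $k+1$ entries.*

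*Proof.* 1) Take $V\ne0$ and a minimal state-space representation. Let $V^t\subseteq V$ consist of the trajectories that have zero initial state and vanish before time $t$. Then $\dim V^1\ge\dim V-n$ and $V^{L+1}=0$.

On $V^t$, the sample $w(t)$ is determined by the current input, so $\dim V^t-\dim V^{t+1}\le m$. If this difference is positive, some $w\in V^t$ has $w(t)\ne0$. Delaying it by $L-t$ steps shows that $w(t)$ has at least $d$ nonzero entries. There are at least $\dim V^1/m$ such times, and each contributes at least $d$ to $\Lambda(V)$. Therefore

$$
\dim V\le n+\frac md\Lambda(V)\le\frac{m+n}d\Lambda(V),
$$

and Lemma 2 applies.

2) Let $x(t+1)=Ax(t)+Bu(t)$, with $A=\operatorname{diag}(1,\dots,n)$ and $B$ the all-ones $n\times m$ matrix. Put $w=(Eu,Cx)$. Here $E$ has $q_u\ge m$ rows, any $m$ of which are independent, and $C$ has $q_x\ge n$ rows, any $n$ of which are independent. The system is controllable, with $m$ inputs, order $n$ and lag one. Distinguishing whether $u$ vanishes on the window gives

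$$
d\ge\min\{q_u-m+1,\ L(q_x-n+1)\}.
$$

If $m\ge n$, take $q_u=m(2k+1)$ and $q_x$ large, so that $d\ge2mk+1$. Let the rows of $E$ tend to the unit vectors, $2k+1$ to each. Apply Lemma 4 to the trajectories with zero initial state and input supported at time $L$, using the unit inputs as a basis.

If $m<n$, put $r=\lfloor(2k+1)/L\rfloor$, and take $q_x=nr$ and $q_u$ large. Then $d\ge nL(r-1)\ge2n(k+1-L)$. Let the rows of $C$ tend to the unit vectors, $r$ to each. Apply Lemma 4 to the free responses, using the unit initial states as a basis. In the limit, each of these has $rL\le2k+1$ nonzero entries.

In both applications, every block either vanishes identically or tends to a nonzero functional, so the rank assumption holds. ∎

## VI. An Illustrative Example

Consider controllable single-input systems of order six with channel distance at least $60$. Exhaustive search is guaranteed to correct $29$ channels. For the windows below, the two sides of (14) coincide, so the values of $K(60)$ are exact.

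| $L$ | 3 | 5 | 6 | 12 | 24 |
|---|---|---|---|---|---|
| $\gamma$ | $5$ | $3$ | $2$ | $3/2$ | $5/4$ |
| $K(60)$ | 6 | 10 | 15 | 20 | 24 |

At $L=180$, Corollary 1 guarantees all $29$ channels. The assumed redundancy is the same throughout. Only the window changes.

## VII. Conclusion

For controllable systems and noise-free data, we have determined the worst-case factor by which separable convex decoders fall short of exhaustive search under channel attacks. The factor is exact for every $m,n,L\ge1$, and it fixes the number of correctable channels up to rounding. A group LASSO with weights from one offline LMI attains it.

The lower bounds do not cover nonconvex decoders or losses that couple different blocks. We have not bounded the conditioning of the weights, which matters under noise. For entry attacks, a gap of at most a factor of two remains in the asymptotic loss.
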